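\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\alph*),itemsep=1pt}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ppi}{\bm\pi}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\ttheta}{\bm\theta}
\newcommand{\oH}{\overline{H}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oW}{\overline{\bm W}}
\newcommand{\ow}{\overline{\bm w}}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Minimax Optimal Dynamic Policy Learning\\ with Spatio-temporal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
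\maketitle

\begin{abstract}
Dynamic treatment policies can be learned from a single time series of connected units when treatments interact only at low order. \citet{zhou2026} give a regret bound for this problem that is proportional to $C/\sqrt{T}$, where $T$ is the number of periods and $C$ is the largest possible inverse probability weight. This weight grows polynomially in the number of units and exponentially in the policy length. We determine the minimax regret up to a universal constant, jointly in the sample size, number of units, policy length, interaction orders, overlap, policy complexity, and confidence level. The optimal rate scales as $\sqrt{C/T}$, and it is attained at every sample size by maximizing the stabilized additive weighting estimator. The matching lower bound applies to all procedures, so the exponential cost of long policies cannot be removed without further assumptions. We also prove a finite-sample bound for estimated propensity scores that does not require a correctly specified model.
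\end{abstract}

\section{Introduction}

When treatments are assigned repeatedly to connected units, each decision may affect other units and later periods. \citet{zhou2026} show how to learn a policy of length $M$ from one such time series, with $n$ units and $T$ periods. They assume that the treatments at the $m$-th lag interact up to order $\beta_m$ and that unit-level propensity scores lie between $\eta$ and $1-\eta$. Their main policy learning result (Theorem~5) is that the regret is $O_p(T^{-1/2})$ under a correct parametric propensity score model. It rests on a finite-sample bound for known propensity scores (their Theorem~A.4): with probability at least $1-\delta$, the regret is at most of order
\begin{equation}\label{eq:old}
\delta_Y\,C\sqrt{\frac{d+\log(1/\delta)}{T}},\qquad
C=\prod_{m=1}^M C_m,\qquad C_m=\sum_{k=0}^{\beta_m}\binom nk\Big(\frac1\eta-1\Big)^k .
\end{equation}
Here $\delta_Y$ bounds the outcomes and $d$ measures the complexity of the unit-level rules. The factor $C$ is at least $(n+1)^M$, so its exponent decides whether the bound is informative. No lower bound accompanies \eqref{eq:old}, and the authors leave open whether estimation can be stabilized for long policies.

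In this paper, we show that the minimax regret is, up to a universal constant,
\begin{equation}\label{eq:rate}
\delta_Y\min\left\{1,\ \sqrt{\frac{C\,\big\{\ell\sum_{m=1}^M\log(\ee M\beta_m)+\log(1/\delta)\big\}}{T-M+1}}\right\},
\end{equation}
where $\ell$ is the Littlestone dimension of the policy class. Under the complexity assumption behind \eqref{eq:old}, the minimax regret is \eqref{eq:rate} with $\ell=nd$.

After describing the setup (Section~\ref{sec:setting}), we bound the error of the additive weighting estimator uniformly over policies (Section~\ref{sec:evaluation}). We then establish three results on policy learning (Section~\ref{sec:learning}). First, the policy proposed by \citet{zhou2026} attains \eqref{eq:rate}. With $|\bbeta|=\sum_m\beta_m$, this reduces the dependence on $n$ from $n^{|\bbeta|}$ to $n^{(|\bbeta|+1)/2}$, and to $n^{|\bbeta|/2}$ when units share a rule of fixed complexity. The dependence on overlap falls from $\eta^{-|\bbeta|}$ to $\eta^{-|\bbeta|/2}$. Second, no procedure improves on \eqref{eq:rate}, including its logarithmic terms. Third, estimating the propensity score adds a log-likelihood ratio and a model complexity term to $\log(1/\delta)$, whether or not the model is correct.

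\paragraph{Related Literature}
The closest work is \citet{zhou2026}, whose setting and estimator we adopt. Our proofs do not rely on their theorems. Additive weights appear in slate recommendation \citep{swaminathan2017}, in effect estimation under low-order interference \citep{cortez2023}, and in static policy learning with independent clusters \citep{zhang2023}. The orthogonal expansion that gives the second moment of these weights is standard in that literature. Recent minimax theory under interference concerns effect estimation in network experiments \citep{kandiros2026,karwa2026}.

Regret lower bounds are known for independent observations, both for static policies \citep{kitagawa2018,athey2021} and for dynamic treatment regimes \citep{sakaguchi2025}. \citet{zhan2021} and \citet{bibaut2021} allow adaptive assignment, but their covariates and potential outcomes are drawn independently over time. \citet{kitagawa2022} study time series without spillover across units, and \citet{nar2026} study dynamic treatment on a network through a state abstraction. To our knowledge, \eqref{eq:old} is the only earlier finite-sample regret bound in the present setting.

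Our upper bound builds on the online learner of \citet{littlestone1988} and its use for covering \citep{bendavid2009}. It owes most to \citet{alon2021}, who removed a logarithmic factor from sequential uniform laws by chaining over learners that update at random times. We add updates triggered by large realized weights, in the spirit of the adaptive truncation of \citet{ossiander1987}, and control their number by a first-moment calculation. The factor $\log(\ee M\beta_m)$ is related to the $k\log k$ growth of the dimension of $k$-fold combinations of classes \citep{eisenstat2007,ghazi2021}. The prior in our lower bound is chosen by an entropy potential argument similar to correlation rounding \citep{raghavendra2012}. Our treatment of estimated propensity scores uses a change of measure familiar from minimum description length theory \citep{barron1991}.

\section{The Problem Formulation}\label{sec:setting}

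We follow the framework of \citet{zhou2026}. Throughout, $c,c_0,c_1,\dots$ are positive universal constants, $c$ may change from line to line, and $A\lesssim B$ means $A\le cB$.

\subsection{Spatio-Temporal Data Structure}

At time $t\in\{1,\dots,T\}$, the units receive treatments $\bm W_t\in\{0,1\}^n$. Write $\oW_t=(\bm W_1,\dots,\bm W_t)$. The potential outcomes $Y_{ti}(\ow_t)$ and potential covariates $\bm X_{ti}(\ow_{t-1})$ are fixed functions of the treatment path of all units. The only source of randomness is therefore $\oW_T$. The history $\oH_t$ consists of the treatments and outcomes observed through time $t$ and the covariates observed through time $t+1$. We write $\oY_t=n^{-1}\sum_iY_{ti}(\oW_t)$ for the average observed outcome.

\subsection{Policies and their Value}

Let $\Pi$ be a class of maps from histories to $\{0,1\}^n$. We write $\pi(\oH,i)$ for the treatment that $\pi\in\Pi$ gives to unit $i$. A policy of length $M\le T$ is a sequence $\ppi=(\pi_1,\dots,\pi_M)\in\Pi^M$.

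Suppose that treatments are as observed through time $t-m$, after which $\pi_m,\dots,\pi_1$ are applied in this order, each to the history generated so far. Let $V_t^{\pi_1,\dots,\pi_m}$ be the resulting average outcome at time $t$. With $T_M=T-M+1$, the value and regret of $\ppi$ are
\[
V^{\ppi}=\frac1{T_M}\sum_{t=M}^TV_t^{\pi_1,\dots,\pi_M},\qquad
R(\ppi)=\max_{\ppi'\in\Pi^M}V^{\ppi'}-V^{\ppi}.
\]
Both are functions of the realized treatment path, and neither involves the assignment probabilities.

\section{Policy Evaluation}\label{sec:evaluation}

\subsection{Assumptions}

Fix $\eta\in(0,1/2]$ and $\bbeta\in\{1,\dots,n\}^M$. The first two assumptions are those of \citet{zhou2026}, except that we allow equality in the bounds.

\begin{assumption}[Unconfounded and factored assignment]\label{as:design}
Given the potential outcomes, potential covariates, and $\oW_{t-1}$, the treatments $W_{t1},\dots,W_{tn}$ are independent. The probability $e_{ti}(w)$ that $W_{ti}=w$ is a function of $\oH_{t-1}$ with values in $[\eta,1-\eta]$.
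\end{assumption}

\begin{assumption}[Bounded sequential additive outcomes]\label{as:outcome}
All potential outcomes satisfy $|Y_{ti}|\le\delta_Y$. Fix any $t\ge M$, $m\le M$, path $\ow_{t-m}$, and $\pi_1,\dots,\pi_{m-1}\in\Pi$. If $\bm w$ is assigned at time $t-m+1$ and $\pi_{m-1},\dots,\pi_1$ are applied afterwards, then each unit's outcome at time $t$ is a polynomial in $\bm w$ of degree at most $\beta_m$.
\end{assumption}

Consider a complete binary tree whose internal nodes are labeled by points and whose outgoing edges are labeled $0$ and $1$. A class of binary functions shatters the tree if every root-to-leaf path agrees with some member of the class. The \emph{Littlestone dimension} is the largest depth of a shattered tree. It equals the smallest worst-case number of mistakes made by an online predictor of an unknown member of the class \citep{littlestone1988}.

\begin{assumption}[Complexity of the policy class]\label{as:class}
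The class $\{(\oH,i)\mapsto\pi(\oH,i):\pi\in\Pi\}$ has Littlestone dimension at most $\ell$, where $\ell\ge1$.
\end{assumption}

\citet{zhou2026} instead consider the coordinate class $\mathcal G=\{\pi(\cdot,i):\pi\in\Pi,\ i\le n\}$. They require its sequential Rademacher complexity \citep{rakhlin2015} to satisfy
\begin{equation}\label{eq:src}
\mathfrak R_k^{\rm seq}(\mathcal G)\lesssim\sqrt{d/k}\quad\text{for all }k\ge1,
\end{equation}
where we take $d\ge1$. This implies Assumption~\ref{as:class} with $\ell\lesssim nd$ (Appendix~\ref{app:regret}). In turn, \eqref{eq:src} holds whenever $\mathcal G$ has Littlestone dimension at most $d$ \citep{alon2021}. If all units apply the same rule to their own covariates, then $\ell$ is at most the dimension of the class of rules, regardless of $n$.

\subsection{Uniform error of the additive estimator}

For $\bm a\in\{0,1\}^n$, the single-period and multi-period additive weights are
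\[
\rho_s^{(\beta)}(\bm a)=\sum_{\substack{S\subseteq\{1,\dots,n\}\\|S|\le\beta}}\ \prod_{i\in S}\left\{\frac{\mathds 1(W_{si}=a_i)}{e_{si}(W_{si})}-1\right\},\qquad
\rho_t(\ppi)=\prod_{m=1}^M\rho^{(\beta_m)}_{t-m+1}\big(\pi_m(\oH_{t-m})\big).
\]
Let $\widetilde V(\ppi)$, $\bar\rho(\ppi)$, and $\oY$ be the averages over $t=M,\dots,T$ of $\rho_t(\ppi)\oY_t$, $\rho_t(\ppi)$, and $\oY_t$. With $C$ as in \eqref{eq:old}, define
\[
D=\ell\sum_{m=1}^M\log(\ee M\beta_m),\qquad r(x)=\sqrt{\frac{C(D+x)}{T_M}}.
\]

\begin{theorem}[Uniform error bound]\label{thm:uniform}
Suppose that Assumptions~\ref{as:design}--\ref{as:class} hold. Let $x>0$ satisfy $r(x)\le1$. Then, with probability at least $1-\ee^{-x}$, all $\ppi\in\Pi^M$ satisfy
\[
|\widetilde V(\ppi)-V^{\ppi}|\le c_0\,\delta_Y\,r(x)\qquad\text{and}\qquad|\bar\rho(\ppi)-1|\le c_0\,r(x).
\]
\end{theorem}

The weights can be as large as $C$, but their second moment is also at most $C$. This explains the factor $\sqrt C$ for one policy. Retaining it uniformly involves two difficulties. First, the largest weight over all policies can equal $C$ in every period, so an envelope bound loses the gain. Second, for $M>1$ the summands overlap in time and are not martingale differences. Splitting them into $M$ martingales would cost a factor $\sqrt M$. The proof in Appendix~\ref{app:uniform} avoids both losses.

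\section{Policy Learning}\label{sec:learning}

\subsection{Regret analysis}

The stabilized estimator of \citet{zhou2026} is
\begin{equation}\label{eq:mix}
\hat V(\ppi)=\hat\lambda\,\frac{\widetilde V(\ppi)}{\bar\rho(\ppi)}+(1-\hat\lambda)\Big[\widetilde V(\ppi)+\{1-\bar\rho(\ppi)\}\oY\Big],
\end{equation}
with the ratio defined arbitrarily when $\bar\rho(\ppi)=0$. We allow the mixing weight $\hat\lambda\in[0,1]$ to depend on the data and on $\ppi$ in any way. Let $\hat\ppi$ be a maximizer of $\hat V$ over $\Pi^M$.

\begin{theorem}[Regret upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{as:design}--\ref{as:class} hold. For every $T\ge M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat\ppi)\le c_1\,\delta_Y\min\big\{1,\ r(\log(1/\delta))\big\}.
\]
\end{theorem}

\begin{corollary}[Comparison with the existing bound]\label{cor:compare}
Under Assumptions~\ref{as:design} and~\ref{as:outcome} and condition \eqref{eq:src}, the conclusion of Theorem~\ref{thm:upper} holds with $\ell=nd$ and a different universal constant. For all parameter values, this bound is at most a universal multiple of \eqref{eq:old}.
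\end{corollary}

The proofs are in Appendix~\ref{app:regret}. As an illustration, take $M=4$ and $\beta_m=1$, and hold $\eta$, $d$, and $\delta$ fixed. To guarantee a given regret, \eqref{eq:old} requires of order $n^8$ periods. Corollary~\ref{cor:compare} requires of order $n^5$, and Theorem~\ref{thm:upper} requires of order $n^4$ for a shared rule.

\subsection{Minimax optimality}

A \emph{procedure} is any possibly randomized map from the observed data to $\Pi^M$. It may use the true propensity scores and all the parameters above, including $\delta$.

\begin{theorem}[Regret lower bound]\label{thm:lower}
There are universal constants $c_2,\delta_0>0$ for which the following holds for all $n$, $M$, $\bbeta$, $\eta$, $\delta_Y$, $T\ge M$, and $\delta\in(0,\delta_0]$. Let all treatments be independent Bernoulli$(\eta)$.
\begin{enumerate}
\item For every integer $\ell\ge2$, there is a class $\Pi$ satisfying Assumption~\ref{as:class} with the following property. For every procedure $\check\ppi$, there are fixed covariates and potential outcomes satisfying Assumption~\ref{as:outcome} under which
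\[
\P\Big[R(\check\ppi)\ge c_2\,\delta_Y\min\big\{1,\ r(\log(1/\delta))\big\}\Big]\ge\delta.
\]
\item For every integer $d\ge2$, the same conclusion holds with $\ell=nd$ for a class $\Pi$ whose coordinate class $\mathcal G$ has Littlestone dimension at most $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish \eqref{eq:rate} under either complexity measure. In particular, the regret cannot be made uniformly smaller than $c_2\delta_Y$ until $T_M\ge CD$. Since $C\ge\{1+n(1/\eta-1)\}^M$, no method of stabilization over time avoids an exponential dependence on the policy length in this model.

\subsection{Extension to estimated propensity scores}

We now drop Assumption~\ref{as:design}. Let $P$ be the true law of $\oW_T$ given the potential outcomes and covariates. It may be arbitrary. A \emph{working model} $q$ specifies unit-level probabilities $q_{ti}(w)\in[\eta,1-\eta]$ as functions of $\oH_{t-1}$. It defines the law $P_q(\ow_T)=\prod_{t,i}q_{ti}(w_{ti})$.

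Let $\hat\ppi_{\hat e}$ maximize \eqref{eq:mix} with weights computed from any estimates $\hat e_{ti}\in[\eta,1-\eta]$. These may use the entire sample. Fix a countable set $\mathcal E$ of working models and a probability distribution $\omega$ on it, and let $\hat q\in\mathcal E$ be any data-dependent choice. Define
\[
\hat\Lambda=\max\left\{0,\ \log\frac{P(\oW_T)}{\omega(\hat q)\,P_{\hat q}(\oW_T)}\right\},\qquad
\hat\zeta=\max_{t,i}\left|\frac1{\hat e_{ti}(W_{ti})}-\frac1{\hat q_{ti}(W_{ti})}\right|.
\]
The objects $\mathcal E$, $\omega$, and $\hat q$ enter only the analysis and may depend on $P$.

\begin{theorem}[Regret bound with estimated propensity scores]\label{thm:estimated}
Suppose that Assumptions~\ref{as:outcome} and~\ref{as:class} hold. With probability at least $1-\delta$,
\[
R(\hat\ppi_{\hat e})\le c_3\,\delta_Y\Big\{r\big(\hat\Lambda+\log(1/\delta)\big)+|\bbeta|\,C\hat\zeta\Big\}.
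\]
\end{theorem}

The dependence on $\hat\Lambda$ is sharp at this level of generality. Given a nonrandomized procedure and $\Lambda\ge\log(1/\delta_0)$, apply Theorem~\ref{thm:lower} with $\delta=\ee^{-\Lambda}$. Let $P$ be the Bernoulli law conditioned on the event in that theorem, and let $\mathcal E$ contain only the Bernoulli model. Then, almost surely, $\hat\Lambda\le\Lambda$ and the regret is at least $c_2\delta_Y\min\{1,r(\Lambda)\}$.

\begin{corollary}[Maximum likelihood]\label{cor:mle}
Under Assumptions~\ref{as:outcome} and~\ref{as:class}, with probability at least $1-\delta$, we have $R(\hat\ppi_{\hat e})\lesssim\delta_Y\,r(L+\log(1/\delta))$ in each of the following cases.
\begin{enumerate}
\item The estimate $\hat e$ maximizes the likelihood over a finite set $\mathcal E$ of working models, and
\[
L=\log|\mathcal E|+\min_{q\in\mathcal E}\max\big\{0,\ \log[P(\oW_T)/P_q(\oW_T)]\big\}.
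\]
\item The working models $e(\cdot\,;\ttheta)$ are indexed by a convex set $\Theta\subseteq\mathbb R^K$, and $P$ corresponds to $\ttheta^*\in\Theta$. Each $\log e_{ti}(w;\ttheta)$ is twice continuously differentiable, with gradient norm at most $b$ and Hessian operator norm at most $b^2$. The estimate is $\hat e=e(\cdot\,;\hat\ttheta)$, where $\hat\ttheta$ maximizes the likelihood over $\Theta$, and
\[
L=K\log\big(2+bC^3\sqrt T\,\|\hat\ttheta-\ttheta^*\|\big).
\]
In this case the bound is asserted on the event that $\hat\ttheta$ solves the score equation.
\end{enumerate}
\end{corollary}

Part (a) permits misspecification, and $L=\log|\mathcal E|$ if the model is correct. Part (b) includes logistic regression with bounded covariates. When $\hat\ttheta$ is $\sqrt T$-consistent for an interior point, $L=O_p(1)$. We then obtain the $O_p(T^{-1/2})$ regret of \citet{zhou2026} with explicit dependence on every parameter. In both cases, the minimax rate for known propensity scores is retained whenever $L\lesssim D$. The proofs are in Appendix~\ref{app:regret}.

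\section{Conclusion}

We have determined the minimax regret of dynamic policy learning under sequential additive interference. The stabilized additive estimator attains it, and estimation of the propensity score enters through a single likelihood term.

Several questions remain. Our lower bound concerns the worst class of a given dimension, and particular classes may admit faster rates. Like \eqref{eq:src}, Assumption~\ref{as:class} does not give a bounded dimension for unrestricted linear rules with continuous covariates that respond to past treatments. Finally, our guarantees concern the joint maximizer of the estimated value, and we do not address its computation.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\begin{center}{\sc\Large Supplementary Appendix}\end{center}

We rescale the outcomes so that $\delta_Y=1$ and write $\kappa=1/\eta-1\ge1$. Note that $C_m\ge2$, so $C\ge2^M$. Let $\E_s$ denote conditional expectation given $\oW_s$.

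\section{Properties of the additive weights}\label{app:weights}

\begin{lemma}\label{lem:weights}
Suppose that Assumption~\ref{as:design} holds. Let $\bm a,\bm a'\in\{0,1\}^n$ be functions of $\oW_{s-1}$ that differ in a fraction $\phi$ of their coordinates, and write $\rho=\rho_s^{(\beta_m)}$. Then:
\begin{enumerate}
\item $\E_{s-1}[\rho(\bm a)f(\bm W_s)]=f(\bm a)$ for every polynomial $f$ of degree at most $\beta_m$;
\item $|\rho(\bm a)|\le C_m$ and $\E_{s-1}\rho(\bm a)^2\le C_m$;
\item $|\rho(\bm a)-\rho(\bm a')|\le2\beta_m\phi\,C_m$ and $\E_{s-1}\{\rho(\bm a)-\rho(\bm a')\}^2\le4\beta_m\phi\,C_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $p_i=e_{si}(1)$, the factor for unit $i$ in $\rho(\bm a)$ equals $(a_i-p_i)(W_{si}-p_i)/\{p_i(1-p_i)\}$. These factors are conditionally independent with mean zero. Their absolute values and second moments are at most $\kappa$. Hence terms indexed by different sets $S$ are orthogonal, and each has absolute value and second moment at most $\kappa^{|S|}$. This proves (b).

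For $f(\bm w)=\prod_{i\in S}(w_i-p_i)$ with $|S|\le\beta_m$, only the term indexed by $S$ contributes to the expectation in (a), and it contributes $f(\bm a)$. Part (a) follows by linearity.

In (c), the terms whose set $S$ avoids the differing coordinates cancel. By symmetry, the sum of $\kappa^{|S|}$ over the sets containing a given unit is at most $\beta_mC_m/n$. So the sum of $\kappa^{|S|}$ over the remaining sets is at most $\beta_m\phi\,C_m$, which gives both bounds.
\end{proof}

Part (a), Assumption~\ref{as:outcome}, and induction on $k$ give, for $\ppi\in\Pi^M$ and $1\le k\le M$,
\begin{equation}\label{eq:unbiased}
\E_{t-k}\Big[\oY_t\prod_{m=1}^k\rho^{(\beta_m)}_{t-m+1}\big(\pi_m(\oH_{t-m})\big)\Big]=V_t^{\pi_1,\dots,\pi_k}\in[-1,1].
\end{equation}

\section{Proof of the uniform error bound}\label{app:uniform}

\subsection{Blocks and their moments}

Let $v=1/C$ and $\Gamma=D+x$. The hypothesis $r(x)\le1$ says that $\Gamma\le vT_M$. Also, $M^2v\le M^22^{-M}\le9/8$.

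An array of vectors $\bm a_{tm}\in\{0,1\}^n$ is \emph{adapted} if $\bm a_{tm}$ is a function of $\oW_{t-m}$. For such an array, put
\[
Z_t=v\,\oY_t\prod_{m=1}^M\rho^{(\beta_m)}_{t-m+1}(\bm a_{tm}).
\]
Lemma~\ref{lem:weights}(b) gives
\begin{equation}\label{eq:Z}
|Z_t|\le1,\qquad\E_{t-M}Z_t^2\le v,\qquad\E_{t-k}Z_t^2\le2^{-k}\quad(0\le k\le M).
\end{equation}
Let $\mathcal U$ be the finite set of pairs $(\oH,i)$ in which $\oH$ is generated by some treatment path. A \emph{plan} is a sequence $a=(a_1,\dots,a_M)$ of arbitrary functions $\mathcal U\to\{0,1\}$. Policies are plans, but \eqref{eq:unbiased} need not hold for other plans. A plan defines the adapted array $\bm a_{tm}=a_m(\oH_{t-m},\cdot)$, and hence $Z_t(a)$. Let $Z_t^\circ(a)=Z_t(a)-\E_{t-M}Z_t(a)$. By \eqref{eq:unbiased},
\begin{equation}\label{eq:error}
\widetilde V(\ppi)-V^{\ppi}=\frac C{T_M}\sum_{t=M}^TZ^\circ_t(\ppi).
\end{equation}

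Divide $\{M,\dots,T\}$ into consecutive blocks of length $M$, the last possibly shorter. Let $I_1,\dots,I_B$ be either the odd blocks or the even blocks, so that $B\le T_M$. Define
\[
\Xi_b(a)=\sum_{t\in I_b}Z_t^\circ(a),\qquad\E^b=\E_{\min I_b-M}.
\]
Then $\E^b\Xi_b(a)=0$, and $\E^{b+1}$ conditions on all treatments through the end of $I_b$.

\begin{lemma}[Block moments]\label{lem:moments}\leavevmode
\begin{enumerate}
\item For any adapted array, $G=M\sqrt v+\sum_{t\in I_b}|Z_t|$ satisfies $\E^b[G^2\ee^{G/16}]\lesssim M^2v$.
\item For any plan $a$, we have $\E^b\Xi_b(a)^2\le M^2v$, and $\log\E^b\ee^{\alpha\Xi_b(a)}\lesssim\alpha^2\,\E^b\Xi_b(a)^2$ for $0\le\alpha\le1/16$.
\item For any $\ppi\in\Pi^M$, we have $\E^b\Xi_b(\ppi)^2\le6|I_b|v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A_s=\sum_{t\in I_b,\,t\ge s}|Z_t|$ and $A=\sum_{t\in I_b}|Z_t|$. By \eqref{eq:Z}, $\E_sA_s\le\sum_{k\ge0}2^{-k/2}\le4$ for every $s$. Bound $A_s^k$ by $k!\sum_{s\le t_1\le\dots\le t_k}|Z_{t_1}\cdots Z_{t_k}|$ and sum out the indices from last to first by conditioning. This gives $\E_sA_s^k\le k!\,4^k$, and so
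\begin{equation}\label{eq:khas}
\E_s\ee^{A_s/8}\le2.
\end{equation}
Stopping when two indices remain and using $\E^b|Z_{t_1}Z_{t_2}|\le v$ gives $\E^bA^k\le k!\,4^{k-2}M^2v$ for $k\ge2$. Hence $\E^b[A^2\ee^{A/8}]\le16M^2v$. The claim follows from this, \eqref{eq:khas}, and $M^2v\le9/8$.

(b) The first bound is the triangle inequality in $L^2$. For the second, write $\Xi=\Xi_b(a)$. Since $|\E_{t-M}Z_t|\le\sqrt v$,
\[
|\Xi-\E_{s-1}\Xi|\le A_s+\E_{s-1}A_s+2M\sqrt v\le A_s+7.
\]
Let $s^*$ be the first time at which $|\E_s\Xi|>1$. By Kolmogorov's inequality, $\E^b\mathds 1(s^*<\infty)\le\E^b\Xi^2$. We have $|\Xi|\le1$ if $s^*=\infty$, and $|\Xi|\le A_s+8$ if $s^*=s$. Conditioning at $s^*$ and applying \eqref{eq:khas} gives $\E^b[\Xi^2\ee^{|\Xi|/16}]\lesssim\E^b\Xi^2$. Now use $\ee^y\le1+y+y^2\ee^{|y|}$.

(c) Take $t,t+k\in I_b$ with $k\ge1$. By \eqref{eq:unbiased} and Lemma~\ref{lem:weights}(b),
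\[
\E^b\{\E_tZ^\circ_{t+k}(\ppi)\}^2\le\E^b\{\E_tZ_{t+k}(\ppi)\}^2\le v^2\prod_{m>k}C_m\le2^{-k}v.
\]
Thus $|\E^b[Z_t^\circ(\ppi)Z^\circ_{t+k}(\ppi)]|\le2^{-k/2}v$, and $1+2\sum_{k\ge1}2^{-k/2}\le6$.
\end{proof}

We next define measures on $\mathcal U$ that control the distance between plans. Let $\phi_{tm}$ be the uniform distribution on $\{(\oH_{t-m},i):i\le n\}$, and set
\[
\nu_{tm}=\frac{\phi_{tm}+\E_{t-M}\phi_{tm}}2,\qquad
\mu^a_{bm}=\frac1M\sum_{t\in I_b}\E^b\Big[\phi_{tm}\prod_{m'>m}\frac{\rho^{(\beta_{m'})}_{t-m'+1}(\bm a_{tm'})^2}{C_{m'}}\Big].
\]
Then $\nu_{tm}$ is a probability measure determined by $\oW_{t-m}$, and $\mu^a_{bm}$ has mass at most one.

\begin{lemma}[Distance between plans]\label{lem:distance}
For plans $a$ and $a'$, let $\mathcal D_m=\{u\in\mathcal U:a_m(u)\ne a'_m(u)\}$. Then
\begin{align}
|Z_t(a)-Z_t(a')|+\E_{t-M}|Z_t(a)-Z_t(a')|&\le4\sum_m\beta_m\nu_{tm}(\mathcal D_m),\label{eq:sup}\\
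\E^b\{\Xi_b(a)-\Xi_b(a')\}^2&\le4M^3v\sum_m\beta_m\mu^a_{bm}(\mathcal D_m).\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
Write $Z_t(a)-Z_t(a')$ as a telescoping sum whose $m$-th term uses $a$ at lags above $m$, the difference of the weights at lag $m$, and $a'$ at lags below $m$. By Lemma~\ref{lem:weights}, this term is at most $2\beta_m\phi_{tm}(\mathcal D_m)$ in absolute value, which proves \eqref{eq:sup}. Conditioning backward in time bounds its second moment by
\[
4v\beta_m\,\E^b\Big[\phi_{tm}(\mathcal D_m)\prod_{m'>m}\rho^{(\beta_{m'})}_{t-m'+1}(\bm a_{tm'})^2/C_{m'}\Big].
\]
Centering does not increase second moments. The Cauchy--Schwarz inequality over the at most $M^2$ pairs $(t,m)$ then gives \eqref{eq:L2}.
\end{proof}

\subsection{Approximating a policy by corrections}

A \emph{state} is a sequence $(\mathcal V_1,\dots,\mathcal V_M)$ of subsets of $\Pi$, initially all equal to $\Pi$. The plan of a state sets $a_m(u)$ to the label $y$ for which $\{\pi\in\mathcal V_m:\pi(u)=y\}$ has the larger Littlestone dimension. Ties go to $0$, and the empty class has dimension $-1$.

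The \emph{correction} $(m,u)$ replaces $\mathcal V_m$ by $\{\pi\in\mathcal V_m:\pi(u)\ne a_m(u)\}$. This lowers the dimension of a nonempty $\mathcal V_m$, since otherwise both restrictions would have full dimension and $\mathcal V_m$ would shatter a deeper tree. Call the correction \emph{valid} for $\ppi$ if $a_m(u)\ne\pi_m(u)$. Valid corrections keep $\pi_m$ in $\mathcal V_m$, so a sequence of them contains at most $\ell$ at each lag.

For a level $j\ge0$, put
\[
\tau=\tau_j=2^{-j}\sqrt{vT_M/\Gamma},\qquad\epsilon=\frac{4^{-j}}{8M^4},\qquad p=\min\{1,\ 4M^2v/\tau^2\}.
\]
Since $\tau_0\ge1$,
\begin{equation}\label{eq:params}
4M^2\epsilon\le\tau/2,\qquad M^4\epsilon v/\tau^2=\Gamma/(8T_M).
\end{equation}
A \emph{record} is a sequence $\gamma=(\gamma_1,\dots,\gamma_B)$. Each entry $\gamma_b$ is empty, a single correction, or a \emph{sweep}. A sweep consists of a finite list $u_{tm1},u_{tm2},\dots$ of points of $\mathcal U$ for every $t\in I_b$ and $m\le M$, with not all lists empty. Its corrections $(m,u_{tmk})$ are executed in lexicographic order of $(t,m,k)$.

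Let $a^b$ be the plan after executing $\gamma_1,\dots,\gamma_{b-1}$. If $\gamma_b$ is a sweep, let $\tilde a^t$ be the plan after also executing its lists with time index at most $t$. Given the record, these plans are nonrandom. Define
\[
G_b=M\sqrt v+\sum_{t\in I_b}|Z_t(a^b)|,\qquad\widetilde G_b=M\sqrt v+\sum_{t\in I_b}|Z_t(\tilde a^t)|.
\]
We give each record the random mass $w(\gamma)=\prod_bw_b$, where
\[
w_b=\begin{cases}
1&\text{if $\gamma_b$ is empty},\\
p\,\epsilon\,\mu^{a^b}_{bm}(u)&\text{if $\gamma_b$ is the single correction $(m,u)$},\\
\mathds 1(G_b+\widetilde G_b>\tau/2)\prod_{t,m,k}\epsilon\,\nu_{tm}(u_{tmk})&\text{if $\gamma_b$ is a sweep}.
\end{cases}
\]
The masses do not refer to any particular policy. The next two lemmas show that nonempty entries have little mass, although $w$ dominates a good approximation of every policy.

\begin{lemma}[Mass of the corrections]\label{lem:mass}
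Fix $\gamma_1,\dots,\gamma_{b-1}$. Summing over $\gamma_b$,
\[
\sum_{\rm nonempty}w_b\le1,\qquad\sum_{\rm single}w_b\le\frac\Gamma{T_M},\qquad\E^b\sum_{\rm sweeps}w_b\,\ee^{\widetilde G_b/16}\lesssim\frac\Gamma{T_M}.
\]
\end{lemma}

\begin{proof}
Single corrections have total mass at most $Mp\epsilon$, and \eqref{eq:params} gives the second bound. If a sweep has list lengths $k_{tm}$, its mass contains the factor $\epsilon^{\sum k_{tm}}$. The sum of these factors over all nonzero arrays of lengths is at most $(1-\epsilon)^{-M^2}-1\le2M^2\epsilon$. Since $3M^2\epsilon\le1$, the first bound follows.

For the third bound, fix the lengths. Summing over the points against $\prod\nu_{tm}(u_{tmk})$ amounts to drawing each $u_{tmk}$ from $\nu_{tm}$. Generate these draws by applying inverse distribution functions to auxiliary independent uniform variables, and condition on those variables. Then $u_{tmk}$ is a function of $\oW_{t-m}$. The component $\tilde a_m^t$ depends only on the lists indexed by $(t',m)$ with $t'\le t$. Therefore $\tilde a^t_m(\oH_{t-m},\cdot)$ is an adapted array, and Lemma~\ref{lem:moments}(a) applies to both $G_b$ and $\widetilde G_b$. Because
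\[
\mathds 1(G_b+\widetilde G_b>\tau/2)\,\ee^{\widetilde G_b/16}\le\frac{16}{\tau^2}\Big(G_b^2\ee^{G_b/16}+\widetilde G_b^2\ee^{\widetilde G_b/16}\Big),
\]
the quantity to be bounded is at most $2M^2\epsilon\cdot cM^2v/\tau^2$. Apply \eqref{eq:params}.
\end{proof}

\begin{lemma}[Approximation]\label{lem:track}
For every level $j$, treatment path, and $\ppi\in\Pi^M$, there is a probability distribution $\Q_j$ on records with the following properties.
\begin{enumerate}
\item If $\Q_j(\gamma)>0$, then $|\Xi_b(\ppi)|\le\widetilde G_b+\tau/2$ when $\gamma_b$ is a sweep, and $|\Xi_b(\ppi)-\Xi_b(a^b)|\le\tau$ otherwise.
\item $\Q_j(\gamma)\le\ee^{c(1+j)D}\,w(\gamma)$ for all $\gamma$.
\item With $\chi_b=\min[1,\ \tau^{-2}\E^b\{\Xi_b(\ppi)-\Xi_b(a^b)\}^2]$, we have $\E_{\Q_j}\sum_b\chi_b\le2\Gamma$.
\end{enumerate}
In (c), $\E^b$ is computed with $\ppi$ and the record held fixed and is then evaluated on the given path.
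\end{lemma}

\begin{proof}
We generate the entries in order. At any moment, $\mathcal D_m$ denotes the set on which the current plan and $\ppi$ disagree at lag $m$. Call block $b$ \emph{bad} if, at its start, $\mu^{a^b}_{bm}(\mathcal D_m)>\epsilon/\beta_m$ for some $m$.
\begin{itemize}
\item If $|\Xi_b(\ppi)-\Xi_b(a^b)|>\tau$, perform a sweep. For each $(t,m)$ in order, as long as $\nu_{tm}(\mathcal D_m)>\epsilon/\beta_m$, draw $u$ from $\nu_{tm}$ conditioned on $\mathcal D_m$ and execute $(m,u)$.
\item Otherwise, if the block is bad, take the first $m$ that makes it so. With probability $p$, draw $u$ from $\mu^{a^b}_{bm}$ conditioned on $\mathcal D_m$ and execute $(m,u)$.
\item In all remaining cases, the entry is empty.
\end{itemize}
All these corrections are valid, so there are at most $\ell$ per lag in total. The first case always produces at least one correction. Otherwise \eqref{eq:sup} and \eqref{eq:params} would give $|\Xi_b(\ppi)-\Xi_b(a^b)|\le4M^2\epsilon\le\tau/2$.

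(a) After a sweep, \eqref{eq:sup} gives $\sum_{t\in I_b}|Z_t(\ppi)-Z_t(\tilde a^t)|\le\tau/2$. Together with $|\E_{t-M}Z_t(\ppi)|\le\sqrt v$, this proves the first claim. The second holds by construction.

(b) Whenever a sweep occurs,
\[
\tau<|\Xi_b(\ppi)|+|\Xi_b(a^b)|\le\widetilde G_b+\tau/2+G_b,
\]
so the indicator in $w_b$ equals one. The conditional probability of any entry is therefore at most $w_b$ times a factor $\beta_m/\epsilon^2$ for each of its corrections at lag $m$. It follows that $\Q_j(\gamma)\le w(\gamma)\prod_m(64\cdot16^jM^8\beta_m)^\ell$.

(c) If the block is not bad, \eqref{eq:L2} and \eqref{eq:params} give $\chi_b\le\Gamma/(2T_M)$. In every block, $\chi_b\le p$ by Lemma~\ref{lem:moments}(b). A bad block produces a correction with conditional probability at least $p$, so the expected number of bad blocks is at most $M\ell/p$. Hence $\E_{\Q_j}\sum_b\chi_b\le\Gamma/2+M\ell\le2\Gamma$.
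\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

For a record at level $j$, let $y_b^j=\Xi_b(\ppi)$ if $\gamma_b$ is a sweep and $y_b^j=\Xi_b(a^b)$ otherwise. Put $s_j=\E_{\Q_j}\sum_by_b^j$. By Lemma~\ref{lem:track}(a), $|y^j_b-\Xi_b(\ppi)|\le\tau_j$ on the support of $\Q_j$. Therefore
\begin{equation}\label{eq:chain}
\sum_b\Xi_b(\ppi)=s_0+\sum_{j\ge0}(s_{j+1}-s_j).
\end{equation}
We bound each term through a random variable that does not depend on $\ppi$.

\paragraph{Step 1: The first term.}
Work at level $0$. Let $\alpha=1/(16\tau_0)$ and $\sigma_b=\log\E^b\ee^{\alpha\Xi_b(a^b)}\ge0$. Define
\[
F_b=\begin{cases}\exp(1+\widetilde G_b/16)&\text{if $\gamma_b$ is a sweep},\\ \exp\{\alpha\Xi_b(a^b)-\sigma_b\}&\text{otherwise},\end{cases}
\qquad\Psi_{-1}=\sum_\gamma\prod_bw_bF_b.
\]
The masses of empty and single entries are fixed under $\E^b$, and $\E^bF_b=1$ for these entries. Lemma~\ref{lem:mass} thus gives $\E^b\sum_{\gamma_b}w_bF_b\le1+c\Gamma/T_M$. Summing out the entries from last to first yields $\E\Psi_{-1}\le\ee^{c\Gamma}$.

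On the support of $\Q_0$, Lemma~\ref{lem:track}(a) gives $\alpha y_b^0-\sigma_b\le\log F_b$. By Jensen's inequality and Lemma~\ref{lem:track}(b),
\[
\alpha s_0\le\E_{\Q_0}\sum_b\sigma_b+cD+\log\Psi_{-1}.
\]
Since $\tau_0\ge1$ and $4M^2v\le5$, we have $\tau_0^{-2}\E^b\{\Xi_b(\ppi)-\Xi_b(a^b)\}^2\le5\chi_b$. Parts (b) and (c) of Lemma~\ref{lem:moments} then give
\[
\sum_b\sigma_b\lesssim\frac{vT_M}{\tau_0^2}+\sum_b\chi_b=\Gamma+\sum_b\chi_b.
\]
With Lemma~\ref{lem:track}(c), we conclude that
\begin{equation}\label{eq:first}
s_0\le16\tau_0\,(c\Gamma+\log\Psi_{-1}).
\end{equation}

\paragraph{Step 2: The increments.}
Let unprimed quantities refer to level $j$ and primed quantities to level $j+1$. For a pair of records, put
\[
\Delta_b=\frac{\Xi_b(a'^{\,b})-\Xi_b(a^b)}{2\tau_j},\qquad\sigma_b=\min\{1,\ \E^b\Delta_b^2\},
\]
and note that $\sigma_b\le\chi_b+\chi_b'$. Define
\[
F_b=\begin{cases}\exp\{\min(\Delta_b,1)-\sigma_b\}&\text{if $\gamma_b$ and $\gamma'_b$ are empty},\\ \ee&\text{otherwise},\end{cases}
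\qquad\Psi_j=\sum_{\gamma,\gamma'}\prod_bw_bw_b'F_b.
\]
For all real $y$, $\ee^{\min(y,1)}\le\min\{\ee,\,1+y+y^2\}$. Since $\E^b\Delta_b=0$, this shows that $\E^bF_b\le1$ when both entries are empty. Let $W^+$ and $W'^+$ be the total masses of the nonempty entries at the two levels. The other pairs of entries contribute $\ee(W^++W'^++W^+W'^+)$. By Lemma~\ref{lem:mass}, this has conditional expectation at most $c\Gamma/T_M$. As before, $\E\Psi_j\le\ee^{c\Gamma}$.

On the support of $\Q_j\otimes\Q_{j+1}$, the ratio $(y_b^{j+1}-y_b^j)/(2\tau_j)$ is at most one, and it equals $\Delta_b$ when both entries are empty. It is therefore at most $\sigma_b+\log F_b$. Jensen's inequality and Lemma~\ref{lem:track} give
\begin{equation}\label{eq:link}
s_{j+1}-s_j\le2\tau_j\{4\Gamma+c(1+j)D+\log\Psi_j\}.
\end{equation}

\paragraph{Step 3: Combining the bounds.}
By Markov's inequality, $\log\Psi_j\le c\Gamma+x+j+5$ for all $j\ge-1$, except on an event of probability at most $\sum_{j\ge-1}\ee^{-x-j-5}\le\ee^{-x}/8$. Outside this event, \eqref{eq:chain}--\eqref{eq:link} give, for all $\ppi\in\Pi^M$,
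\[
\sum_b\Xi_b(\ppi)\le c\,\tau_0\Gamma\sum_{j\ge0}2^{-j}(1+j)\lesssim\sqrt{vT_M\Gamma}.
\]
Apply this to the odd and even blocks and to each of the outcomes $Y$, $-Y$, $1$, and $-1$, all of which satisfy Assumption~\ref{as:outcome}. A union bound over these eight cases and \eqref{eq:error} complete the proof.\qed

\section{Proofs for the regret upper bounds}\label{app:regret}

\subsection{Regret bound based on the true propensity score}

\begin{lemma}\label{lem:mix}
If $|\widetilde V(\ppi)-V^{\ppi}|\le z$ and $|\bar\rho(\ppi)-1|\le z$ for all $\ppi\in\Pi^M$, then every maximizer of \eqref{eq:mix} has regret at most $8z$.
\end{lemma}

\begin{proof}
The regret never exceeds $2$, so assume that $z\le1/2$. Then
\[
|\widetilde V/\bar\rho-V^{\ppi}|\le2\big\{|\widetilde V-V^{\ppi}|+|V^{\ppi}|\,|1-\bar\rho|\big\}\le4z,\qquad|\widetilde V+(1-\bar\rho)\oY-V^{\ppi}|\le2z.
\]
Thus $|\hat V(\ppi)-V^{\ppi}|\le4z$ for all $\ppi$, and the regret is at most twice this.
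\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x=\log(1/\delta)$. If $r(x)>1$, use $R\le2$. Otherwise, combine Theorem~\ref{thm:uniform} and Lemma~\ref{lem:mix}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
Recall that $\mathfrak R_k^{\rm seq}(\mathcal G)$ is the supremum over trees of depth $k$ of $\E\sup_{f\in\mathcal G}k^{-1}\sum_t\varepsilon_tf(u_t)$, where independent random signs $\varepsilon_t$ select the path $u_1,\dots,u_k$. On a shattered tree we can take $f(u_t)=\mathds 1(\varepsilon_t=1)$, which gives $\mathfrak R_k^{\rm seq}(\mathcal G)\ge1/2$. So \eqref{eq:src} implies that $\mathcal G$ has Littlestone dimension at most $cd$. Running a separate optimal online predictor for each unit shows that Assumption~\ref{as:class} holds with $\ell\lesssim nd$.

For the comparison, note that $C_m\ge\max\{2,n\beta_m/2\}$. Hence
\[
n\sum_m\log(\ee M\beta_m)\le nM^2\max_m\beta_m\le4M^22^{-M}C\le5C.
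\]
This proves the claim when $T\ge2M$, because then $T_M\ge T/2$. When $T<2M$, the bound \eqref{eq:old} exceeds $\delta_Y$.
\end{proof}

\subsection{Regret bound based on the estimated propensity score}

\begin{proof}[Proof of Theorem~\ref{thm:estimated}]
Let $x=\log(1/\delta)$. For $q\in\mathcal E$ and an integer $k\ge1$ with $r(x+2k)\le1$, let $A_{qk}$ be the set of paths on which the conclusion of Theorem~\ref{thm:uniform} fails at $x+2k$ for the weights computed from $q$. For other $k$, let $A_{qk}$ be empty. Policy values do not involve the assignment law, so Theorem~\ref{thm:uniform} applies under $P_q$ and gives $P_q(A_{qk})\le\ee^{-x-2k}$.

If $\hat q=q$ and $\hat\Lambda\le k$, then $P(\oW_T)\le\ee^k\omega(q)P_q(\oW_T)$. Consequently,
\[
\sum_{q,k}\P\big(\hat q=q,\ \hat\Lambda\le k,\ \oW_T\in A_{qk}\big)\le\sum_{q,k}\omega(q)\,\ee^{-x-k}\le\delta.
\]
Outside these events, take $k=\lfloor\hat\Lambda\rfloor+1$. Since $D\ge1$, we have $r(x+2k)\lesssim r(x+\hat\Lambda)$. If $r(x+2k)>1$, the claim follows from $R\le2$. Otherwise, the uniform bounds hold for the weights computed from $\hat q$.

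Replacing $\hat q$ by $\hat e$ changes each unit-level factor by at most $\hat\zeta$. It thus changes a product of $s$ such factors by at most $s\kappa^{s-1}\hat\zeta$, and each $\rho_t(\ppi)$ by at most $|\bbeta|C\hat\zeta$. Apply Lemma~\ref{lem:mix} with $z=c_0r(x+2k)+|\bbeta|C\hat\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
For (a), take $\omega$ uniform and $\hat q=\hat e$.

For (b), let $h=1/(bC^3\sqrt T)$, and let $\mathcal E$ be a maximal $h$-separated subset of $\Theta$. By a volume comparison, at most $(2^{j+1}+1)^K$ of its points lie within $2^jh$ of $\ttheta^*$. Let $\omega$ be the mixture, with weights $2^{-j}$ for $j\ge1$, of the uniform distributions on these sets. Let $\hat q$ be a point of $\mathcal E$ within $h$ of $\hat\ttheta$. Then $\log\{1/\omega(\hat q)\}\lesssim L$.

Each of $n$, $|\bbeta|$, and $1/\eta$ is at most $C$. Since the score vanishes at $\hat\ttheta$, the log-likelihood at $\hat q$ is within $nTb^2h^2/2\le1$ of its maximum. Hence $\hat\Lambda\lesssim L$. Finally, $\hat\zeta\le bh/\eta$, so $|\bbeta|C\hat\zeta\le T^{-1/2}\le r(0)$.
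\end{proof}

\section{Proof of the regret lower bound}\label{app:lower}

We construct many well-separated policies and then outcomes under which a good policy is hard to find. The notation of Appendix~\ref{app:uniform} is not used here.

\subsection{A feature representation}

Let $S$ range over the subsets of $\{1,\dots,M\}\times\{1,\dots,n\}$ with at most $\beta_m$ elements in row $m$. For an array $a\in\{0,1\}^{M\times n}$ with zero set $O(a)$, define a vector $\varphi(a)$ by
\[
\varphi(a)_S=C^{-1/2}\prod_{(m,i)\in S}\frac{a_{mi}-\eta}{\sqrt{\eta(1-\eta)}}=\Big(\frac{\kappa^{|S|}}C\Big)^{1/2}\Big(-\frac1\kappa\Big)^{|S\cap O(a)|}.
\]
Then $\|\varphi(a)\|\le1$. If $W$ has independent Bernoulli$(\eta)$ entries, then $\E[\varphi(W)\varphi(W)^\top]$ is $1/C$ times the identity. Now draw $S$ at random with probability $\kappa^{|S|}/C$. The second expression for $\varphi$ gives
\begin{equation}\label{eq:separation}
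\|\varphi(a)-\varphi(a')\|^2\ge\P\big\{|S\cap O(a)|=1,\ S\cap O(a')=\emptyset\big\}.
\end{equation}
The rows of $S$ are independent, and each is uniform given its size. For $k\le\beta_m/2$, size $\beta_m-k$ is at least as likely as size $k$, so row $m$ has mean size at least $\beta_m/2$. Thus, for distinct pairs $(m,i)$ and $(m',i')$,
\begin{equation}\label{eq:inclusion}
\P\{(m,i)\in S\}\ge\frac{\beta_m}{2n},\qquad\P\{(m',i')\in S\mid(m,i)\in S\}\le\frac{\beta_{m'}}n.
\end{equation}

\subsection{The policy class}

For part (a), set $J=1$, $k=\ell-1$, and $u(i)=1$. For part (b), set $J=n$, $k=d-1$, and $u(i)=i$. Group the lags into the sets $\mathcal M_g=\{m:2^g\le\beta_m<2^{g+1}\}$, $g\ge0$, and discard empty groups. Put $M_g=|\mathcal M_g|$ and $B_g=\sum_{m\in\mathcal M_g}\beta_m$. Choose a prime $q_g\in[8B_g,16B_g]$.

In each period, all units share a covariate $x=(g,h,x_1,x_2)$, where $h\in\{1,\dots,k\}$ and $(x_1,x_2)\in\F_{q_g}^2$. A member of $\Pi$ is indexed by a group $g$, a slope $s\in\F_{q_g}$, and intercepts $(\xi_{hu})\in\F_{q_g}^{k\times J}$. It assigns $0$ to unit $i$ if the current covariate has group $g$ and
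\begin{equation}\label{eq:line}
x_1+(s+i)x_2=\xi_{h,u(i)}\quad\text{in }\F_{q_g}.
\end{equation}
Otherwise it assigns $1$.

Consider the online predictor that predicts $0$ only when every member consistent with the zeros seen so far does so. It errs only on zeros. Its first mistake reveals $g$. Every mistake, including the first, lowers the dimension of the affine space of consistent parameters, because \eqref{eq:line} is a nontrivial linear equation in them. So $\Pi$ has Littlestone dimension at most $kJ+1$. The same argument with parameters $(s+i,\xi_{\cdot,u(i)})$ bounds the dimension of $\mathcal G$ by $k+1$. The class therefore meets the requirements of the theorem.

We use a subfamily $\ppi^\xi\in\Pi^M$. If $m$ is the $j$-th lag of $\mathcal M_g$, the rule at lag $m$ has group $g$, slope $(j-1)n$, and free intercepts $\xi_{mhu}$. Write $g(m)$ for the group of $m$. The logarithm of the number of arrays $\xi$ is
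\[
D_0=kJ\sum_gM_g\log q_g.
\]
Gibbs' inequality with reference probabilities $2^{-g-1}$ gives $\sum_gM_g\log(M/M_g)\le\sum_gM_g\log2^{g+1}$. Hence
\[
\sum_m\log(\ee M\beta_m)\le\sum_gM_g\log(\ee M_g4^{g+1})\le2\sum_gM_g\log(8M_g2^g)\le\frac{2D_0}{kJ}.
\]
Since $kJ\ge\ell/2$ in both parts, $D_0\ge D/4$.

Let $\ppi(x)$ be the array of treatments chosen by $\ppi$ when the covariate equals $x$ in all $M$ periods. Given covariate values $x^{(1)},\dots,x^{(N)}$, define $\Phi_\xi=\{\varphi(\ppi^\xi(x^{(b)}))\}_{b\le N}$. On such sequences we use the norm $\|\vartheta\|_N^2=N^{-1}\sum_b\|\vartheta_b\|^2$. Put $c_*=1/512$.

\begin{lemma}[Packing]\label{lem:packing}
For every $N\ge1$, there are $x^{(1)},\dots,x^{(N)}$ and a set $\mathcal Z$ of at least two arrays such that $\log|\mathcal Z|\ge c\min(D_0,N)$ and $\|\Phi_\xi-\Phi_{\xi'}\|_N^2\ge c_*$ for distinct $\xi,\xi'\in\mathcal Z$.
\end{lemma}

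\begin{proof}
Draw a covariate by choosing $(g,h)$ with probability $JM_g\log(q_g)/D_0$ and then a uniform point of $\F^2_{q_g}$. Draw $S$ independently. Fix $\xi,\xi'$, condition on $(g,h)$, and write $q=q_g$.

Each pair $(m,i)$ with $m\in\mathcal M_g$ receives $0$ on one line under $\xi$, and on an equal or parallel line under $\xi'$. Other pairs receive $1$. The coefficients $s+i$ run through $1,\dots,M_gn$ modulo $q$, so each pair shares its direction with at most $M_gn/q$ others.

Suppose that $\xi_{m,h,u(i)}\ne\xi'_{m,h,u(i)}$. By \eqref{eq:inclusion}, with probability at least $\beta_m/(2nq)$, the pair $(m,i)$ is in $S$ and the point is on its $\xi$-line. Condition on this, and count the other pairs in $S$ for which the point lies on either of their two lines. Lines of different directions meet in one point, so such pairs contribute at most $2B_g/q$ in expectation. Pairs of the same direction contribute at most $(M_gn/q)(2^{g+1}/n)\le2B_g/q$. The count is thus zero with conditional probability at least $1/2$.

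It follows that, with probability at least $\beta_m/(4nq)\ge1/(128nM_g)$, the set $S$ meets $O(\ppi^\xi(x))$ exactly in $(m,i)$ and misses $O(\ppi^{\xi'}(x))$. These events are disjoint for different pairs. Using \eqref{eq:separation} and averaging over $(g,h)$,
\[
\E_x\big\|\varphi(\ppi^\xi(x))-\varphi(\ppi^{\xi'}(x))\big\|^2\ge\frac{D_0-A}{128D_0},\qquad A=\sum_{m,h,u}\mathds 1(\xi_{mhu}=\xi'_{mhu})\log q_{g(m)}.
\]

Now let $\xi,\xi'$ be independent and uniform. Since $q_g\ge8$, we have $\E\ee^A\le2^{MkJ}\le\ee^{D_0/3}$. So $A\le D_0/2$ with probability at least $1-\ee^{-D_0/6}$, and on this event the expectation above is at least $2c_*$. Draw the $N$ covariate values independently. The squared distances lie in $[0,4]$, so Chernoff's bound gives
\[
\P\big(\|\Phi_\xi-\Phi_{\xi'}\|_N^2<c_*\big)\le1-(1-\ee^{-D_0/6})(1-\ee^{-c_*N/16})\le\ee^{-c\min(D_0,N)},
\]
where the last step uses $\min(D_0,N)\ge1$. Fix covariate values for which this bound holds conditionally. Join distinct arrays by an edge if their squared distance is less than $c_*$. By Tur\'an's theorem, a graph with $V$ vertices and average degree $\bar d$ has an independent set of size at least $V/(\bar d+1)$. Here this is at least $\ee^{c\min(D_0,N)}>1$.
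\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: The outcomes.}
If $T\ge2M-1$, form $N=\lfloor T/(2M-1)\rfloor$ consecutive runs of length $2M-1$, and call the last $M$ times of each run \emph{active}. Otherwise, use one run of length $T$ in which all times $t\ge M$ are active. In both cases the runs have equal numbers of active times, their total number $T_a$ is at least $T_M/4$, and $N\ge T_M/(4M)$.

Apply Lemma~\ref{lem:packing}. Set the covariate to $x^{(b)}$ throughout run $b$, and to $x^{(1)}$ in any leftover periods. Write $L_0=\log|\mathcal Z|$. Since $CN/T_M\ge2^M/(4M)\ge1/2$,
\begin{equation}\label{eq:packsize}
\min\{1,\ CL_0/T_M\}\ge c\min\{1,\ CD/T_M\}.
\end{equation}

Take $\Delta\in(0,1/8]$, a sequence $\vartheta$ with $\|\vartheta_b\|\le2$ for all $b$, and numbers $\varepsilon_t\in[-1,1]$. Outcomes at inactive times are zero. At an active time $t$ in run $b=b(t)$, every unit has outcome
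\[
Y_t(\ow_t)=\varepsilon_t+(1-\varepsilon_t^2)f_t,\qquad f_t=\Delta\big\langle\vartheta_b,\ \varphi(\bm w_t,\dots,\bm w_{t-M+1})\big\rangle.
\]
As $|f_t|\le2\Delta\le1/4$, the map $\varepsilon_t\mapsto Y_t$ is an increasing bijection of $[-1,1]$ with derivative $1-2f_t\varepsilon_t$. The outcome has degree at most $\beta_m$ in $\bm w_{t-m+1}$, and the rules in $\Pi$ do not respond to past treatments. Hence Assumption~\ref{as:outcome} holds.

We draw the $\varepsilon_t$ independently and uniformly, and later randomize $\vartheta$ as well. A probability bound that holds on average over these draws holds for some fixed choice of them.

Let $P_\vartheta$ be the law of the data, including any randomization used by the procedure. Under $P_0$, the active outcomes are uniform. Given the treatments, time $t$ contributes $-\E\log(1-2f_t\varepsilon_t)$ to $\KL(P_\vartheta\|P_0)$ and $\E[(1-2f_t\varepsilon_t)\log(1-2f_t\varepsilon_t)]$ to $\KL(P_0\|P_\vartheta)$. Both are at most $4f_t^2/3$, because $-y-y^2\le\log(1-y)\le-y$ for $|y|\le1/2$. Since $\E f_t^2\le4\Delta^2/C$,
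\begin{equation}\label{eq:kl}
\max\{\KL(P_\vartheta\|P_0),\ \KL(P_0\|P_\vartheta)\}\le6T_M\Delta^2/C.
\end{equation}
Define
\[
U_\vartheta(\ppi)=\frac1{T_a}\sum_{t\text{ active}}(1-\varepsilon_t^2)\big\langle\vartheta_{b(t)},\ \varphi(\ppi(x^{(b(t))}))\big\rangle,\qquad\mathrm{Gap}=\max_{\ppi}U_\vartheta(\ppi)-U_\vartheta(\check\ppi).
\]
Then $0\le\mathrm{Gap}\le4$ and $R(\check\ppi)\ge\Delta\,\mathrm{Gap}/4$. Let $\widehat U_\vartheta$ be defined like $U_\vartheta$, with the observed $Y_t$ in place of $\varepsilon_t$. Since $|Y_t-\varepsilon_t|\le2\Delta$, we have $|\widehat U_\vartheta-U_\vartheta|\le8\Delta$ for every policy.

\paragraph{Step 2: The complexity term.}
For a distribution $\mu$ on $\mathcal Z$, let $\mathrm{Ent}(\mu)$ be its entropy and $\Phi_\mu=\sum_\xi\mu(\xi)\Phi_\xi$. Choose $\mu$ to maximize
\[
\mathrm{Ent}(\mu)+\frac{L_0}2\|\Phi_\mu\|_N^2.
\]
Comparison with the uniform distribution gives $\mathrm{Ent}(\mu)\ge L_0/2$. An atom of mass above $15/16$ would imply $\mathrm{Ent}(\mu)\le0.34\log2+L_0/16<L_0/2$, so there is no such atom. Two independent draws from $\mu$ therefore differ with probability at least $1/16$.

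Draw $\xi\sim\mu$ and set $\vartheta=\Phi_\xi-\Phi_\mu$. The separation of $\mathcal Z$ gives $\E\|\vartheta\|_N^2\ge c_*/32$, and so
\[
\E\,U_\vartheta(\ppi^\xi)=\tfrac23\,\E\|\vartheta\|_N^2\ge c_*/48.
\]
Let $\hat\mu$ be the posterior distribution of $\xi$. Its objective value is at most that of $\mu$. Taking expectations and using $\E\Phi_{\hat\mu}=\Phi_\mu$,
\[
\frac{L_0}2\,\E\|\Phi_{\hat\mu}-\Phi_\mu\|_N^2\le\mathrm{Ent}(\mu)-\E\,\mathrm{Ent}(\hat\mu)\le\E\,\KL(P_\vartheta\|P_0).
\]
The last step holds because the middle expression is the mutual information between $\xi$ and the data. Given the data, $\widehat U_\vartheta(\check\ppi)$ is a linear functional of $\vartheta$ with norm at most one. By \eqref{eq:kl},
\[
\E\,\widehat U_\vartheta(\check\ppi)\le\E\|\Phi_{\hat\mu}-\Phi_\mu\|_N\le\Delta\sqrt{12T_M/(CL_0)}.
\]
Take $\Delta=c\min\{1,\sqrt{CL_0/T_M}\}$ with $c$ small enough. Then $\E\,\mathrm{Gap}\ge c_*/48-8c-\sqrt{12}\,c\ge c_*/100$. As $\mathrm{Gap}\le4$, we get $\P(\mathrm{Gap}\ge c_*/200)\ge\delta_0:=c_*/800$. By \eqref{eq:packsize}, with probability at least $\delta_0$,
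\begin{equation}\label{eq:lowerD}
R(\check\ppi)\ge c\min\big\{1,\sqrt{CD/T_M}\big\}.
\end{equation}

\paragraph{Step 3: The confidence term.}
Take distinct $\xi,\xi'\in\mathcal Z$ and put $\vartheta=\Phi_\xi-\Phi_{\xi'}$. For every data set,
\[
\big\{\widehat U_\vartheta(\ppi^\xi)-\widehat U_\vartheta(\check\ppi)\big\}+\big\{\widehat U_{-\vartheta}(\ppi^{\xi'})-\widehat U_{-\vartheta}(\check\ppi)\big\}=\frac1{T_a}\sum_{t\text{ active}}(1-Y_t^2)\|\vartheta_{b(t)}\|^2.
\]
The right side lies in $[0,\|\vartheta\|_N^2]$ and has mean $\frac23\|\vartheta\|_N^2$ under $P_0$. It is thus at least $c_*/3$ with probability at least $1/2$. After exchanging $\xi$ and $\xi'$ if necessary, the event $\mathcal A$ that the first bracket is at least $c_*/6$ satisfies $P_0(\mathcal A)\ge1/4$.

By data processing, $\KL(P_0\|P_\vartheta)\ge P_0(\mathcal A)\log\{1/P_\vartheta(\mathcal A)\}-\log2$. Together with \eqref{eq:kl}, this gives
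\[
P_\vartheta(\mathcal A)\ge\tfrac1{16}\exp(-24T_M\Delta^2/C).
\]
Take $\Delta=c\min\{1,\sqrt{C\log(1/\delta)/T_M}\}$ with $c$ small enough. Then $P_\vartheta(\mathcal A)\ge\sqrt\delta/16\ge\delta$, since $\delta\le\delta_0\le1/256$. On $\mathcal A$, we have $\mathrm{Gap}\ge c_*/6-16\Delta\ge c_*/12$. Therefore, with probability at least $\delta$,
\begin{equation}\label{eq:lowerx}
R(\check\ppi)\ge c\min\big\{1,\sqrt{C\log(1/\delta)/T_M}\big\}.
\end{equation}
The larger of the bounds in \eqref{eq:lowerD} and \eqref{eq:lowerx} is at least a universal multiple of $\min\{1,r(\log(1/\delta))\}$. Choosing the corresponding outcomes proves the theorem.\qed

\end{document}
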